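# How Close to Ideal Can Distributed Nonlinear Aggregation Be? Universal Protocols and Information-Theoretic Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact aggregation over channels that an eavesdropper can read has an unavoidable privacy cost, described by an ideal-world benchmark. Yu, Gundersen, Heusdens and Li recently derived such benchmarks for scalar order statistics and showed how to attain the one for the maximum. This paper asks how closely the benchmark can be approached for an arbitrary aggregate of independent data with known priors.

We prove a square law. If the ideal world reveals at most $k$ nats, some exact protocol reveals at most $k+k^2/2$ nats. If it exposes at most $d$ nodes, some exact protocol exposes $O(d^2)$ nodes on average. Neither bound depends on the aggregate, the number of nodes or the topology. A polynomial loss is necessary, since for some aggregates every exact protocol leaks $k^{1.07}$ nats. We then treat the multidimensional relatives of the maximum, such as linear programs and smallest enclosing balls. In fixed dimension, all $n$ nodes together need leak only $O(\log n)$ nats beyond the benchmark. For linear programs with Gaussian data, this order is optimal in every dimension $d\ge2$.

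## I. Introduction

Many distributed decisions are determined by a few participants. A maximum is determined by one node, and a linear program in $d$ variables by $d$ active constraints. The other nodes only have to confirm that they do not object, so one may hope that they keep almost all of their privacy. The difficulty is that nobody knows in advance which nodes matter.

Yu et al. [1] studied this question for an adversary that passively corrupts nodes and reads every message. They identified what any exact computation of a maximum or a median must reveal. They attained the benchmark for the maximum by letting the iterates descend slowly from above. That mechanism uses the order of the real line. It leaves open whether ideal-world bounds describe the achievable privacy of other aggregates, even of a linear program in two variables.

Earlier work gives partial answers. Finite functions computable with no additional leakage are understood through decomposition criteria [2], [3], which have been applied to auctions [4], [5]. The additional leakage has been quantified for particular problems [6], [7]. Quadratic simulations of certificates by protocols originate in [8]. For independent inputs they are known, with a small error probability, for two-party communication [9] and for decision trees [10]. Superlinear gaps between partitions and protocols are known for worst-case query and communication costs [11]–[13]. For linear programs, Clarkson's algorithm [14] discloses $O(d^2\log n)$ constraints, and constraints consensus [15] also exchanges constraints in the clear. With continuous data, disclosing even one inactive constraint already causes infinite additional leakage.

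Our contributions are as follows.

- **Universal achievability:** Every benchmark can be attained up to a square, with zero error and for any number of nodes. This holds for mutual information (Theorem 1) and for the number of exposed nodes (Theorem 2).
- **Limits of ideal-world bounds:** The square cannot be replaced by a constant factor, even for uniform independent data (Theorem 3).
- **Order-based aggregation in any dimension:** Every semialgebraic aggregate determined by boundedly many active nodes can be computed exactly with $O(\log n)$ additional leakage, uniformly over independent priors (Theorem 4).
- **Optimality:** For Gaussian linear programs in dimension $d\ge2$, every exact protocol has additional leakage $\Omega(\log n)$ (Theorem 5). The optimality found in [1] for the maximum therefore fails from dimension two onward.

### A. Outline and notations

Section II gives the model and Section III defines benchmarks. Section IV treats general aggregates, Section V treats order-based ones, and Section VI concludes. Proofs are in the appendices.

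Random variables are uppercase and their values lowercase. We write $s_J=(s_j)_{j\in J}$, and $s_{-i}$ for all coordinates except $i$. Information is measured in nats. Relative entropy and total variation distance are denoted by $\mathrm{KL}$ and $\mathrm{TV}$. All sets and maps are assumed measurable.

## II. Preliminaries

### A. Distributed protocols

The nodes $\mathcal V=\{1,\dots,n\}$ form a connected graph. Node $i$ holds data $S_i\sim\mu_i$ in a finite set or a Euclidean space, and private coins $R_i$. All these variables are independent, and the priors $\mu_i$ are public.

A protocol is a sequence of messages. The earlier messages determine the next sender, whose message is a function of those messages, its data and its coins. Let $T_t$ denote the first $t$ messages and $T=T_\infty$ the whole transcript. Infinite transcripts are allowed, so our lower bounds cover iterations that converge only in the limit. Our own protocols stop almost surely.

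Every message can be flooded through the graph, so we treat messages as broadcasts. Public coins are drawn and broadcast by one node.

### B. Adversary model

As in [1], the adversary observes $\mathcal O=(T,\{S_j,R_j\}_{j\in\mathcal V_c})$, where $\mathcal V_c$ is the set of corrupted nodes. Let $\nu_i^t$ be the law of $S_i$ given $T_t$. We use the following standard fact throughout.

**Lemma 1.** *For every $t\le\infty$, the pairs $(S_i,R_i)$ are independent given $T_t$. A message changes the posterior $\nu_i^t$ of its sender only.*

*Proof.* See Appendix A.

In particular, $I(S_i;\mathcal O)=I(S_i;T)$ for every honest node $i$. Our results thus hold for all corrupted sets at once.

### C. Evaluation metrics

**Output accuracy:** A protocol is *exact* for $f$ if $f(S)$ is almost surely a function of $T$. This holds whenever two nodes both output $f(S)$, because their outputs are equal and are independent given $T$.

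**Individual privacy:** Put $D_i=\mathrm{KL}(\nu_i^\infty\|\mu_i)$, so that $I(S_i;T)=\mathbb E D_i$. The *total leakage* and the *capped leakage* are
$$L=\sum_i\mathbb E D_i=I(S;T),\qquad L_{\rm cap}=\sum_i\mathbb E\min\{1,D_i\}.$$
The second quantity stays finite for continuous data. A node is *exposed* if it broadcasts its data, and it then contributes at most one to $L_{\rm cap}$.

If the ideal world reveals $W=W(S)$, the *excess leakage* is
$$\Delta=I(S;T\mid W).$$
It bounds $I(S_i;\mathcal O\mid W,S_{\mathcal V_c})$ for every honest $i$. It equals $L-H(W)$ when $T$ determines $W$ and $H(W)<\infty$. It remains meaningful when both terms are infinite, as they are for the maximum of continuous data.

### D. Nonlinear aggregation formulation

Section IV allows any function $f$. Section V concerns the following class, closely related to violator spaces [16].

An *order-based aggregator* assigns to each finite tuple $s_J$ a set $\beta(s_J)\subseteq J$ of *active* nodes, such that for every $B\subseteq J$,
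$$\beta(s_J)=B\iff \beta(s_B)=B\ \text{ and }\ \beta(s_{B\cup\{j\}})=B\ \text{ for all }j\in J\setminus B.\tag{1}$$
The rule depends on node indices only through their order. Its output is the set of active values. It has *dimension at most $d$* if $|\beta(S)|\le d$ almost surely. It is *semialgebraic* if the data lie in $\mathbb R^p$ and every set $\{s_J:\beta(s_J)=B\}$ is semialgebraic.

Maximum and top-$K$ aggregation satisfy (1). So does a convex program with one constraint per node and a unique, or lexicographically selected, optimum. In that case $\beta$ lists the tight constraints, and (1) holds because deleting slack constraints does not move the optimum. One example is the smallest ball enclosing the data. Our main example is the linear program
$$\underset{x\in[-1,1]^{d-1},\ y\in\mathbb R}{\text{minimize}}\ \ y\qquad\text{subject to}\quad a_i^\top x+b_i\le y,\quad i\in\mathcal V,\tag{2}$$
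with $s_i=(a_i,b_i)$ and ties in $x$ broken lexicographically. It is semialgebraic by quantifier elimination, and it has dimension at most $d$ when the data have densities. For $d=1$ it is maximum consensus.

## III. Privacy bounds in the ideal world

### A. Benchmarks under eavesdropping

Once all coins are fixed, the inputs that produce a given transcript form a Cartesian product. This motivates the following definition.

A *benchmark* for $f$ is a map $W$ that determines $f$ and whose level sets are boxes:
$$\{s:W(s)=w\}=A_1(w)\times\dots\times A_n(w).$$
A trusted party announces $w$, and node $i$ is then known to lie in $A_i(w)$. The benchmarks of [1] for the maximum and the median, consisting of the output and the membership variables, have this form.

If $W$ takes countably many values, put $\iota(w)=-\ln \mathbb P(W=w)$. Given $W=w$, the data are independent with laws $\mu_i(\cdot\mid A_i(w))$. The total ideal-world leakage is therefore
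$$\sum_i I(S_i;W)=\sum_i\mathbb E\ln\frac1{\mu_i(A_i(W))}=\mathbb E\,\iota(W)=H(W).\tag{3}$$

For continuous benchmarks we count nodes instead. A *marking* assigns a set $K(w)\subseteq\mathcal V$ to each label $w$ so that
$$w\ne w'\ \Longrightarrow\ A_i(w)\cap A_i(w')=\emptyset\ \text{ for some } i\in K(w)\cup K(w').\tag{4}$$
Every benchmark has the marking $K(w)=\{i:\mu_i(A_i(w))\le\frac12\}$, whose nodes lose at least one bit in the ideal world. Indeed, disjoint boxes are disjoint in some coordinate, and two disjoint sets cannot both have measure above $\frac12$.

### B. Order-based aggregation

**Proposition 1 (Unavoidable leakage).** *For an order-based aggregator, $W=(\beta(S),S_{\beta(S)})$ is a benchmark, and the active sets form a marking. If the data are almost surely distinct, the transcript of every exact protocol determines $W$.*

*Proof.* See Appendix A.

This extends Proposition 1 of [1]. For this benchmark, $\Delta$ measures what the inactive nodes reveal beyond the fact that they are inactive.

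## IV. General aggregation

### A. Leakage in nats

#### 1) Proposed approach

Each node rehearses the ideal-world computation. It uses its true data together with simulated data for the other nodes, and it announces the result. The simulated data come from the current posterior, as in Thompson sampling [17].

> **Algorithm 1: Consensus by private rehearsal**
>
> Set $\nu_i=\mu_i$ for all $i$, and repeat:
> 1. Each node $i$ privately draws $\tilde S_{-i}\sim\prod_{j\ne i}\nu_j$ and broadcasts $M_i=W(S_i,\tilde S_{-i})$.
> 2. If all $M_i$ are equal, output the common label and stop.
> 3. Replace each $\nu_i$ by $\nu_i(\cdot\mid A_i(M_i))$.

Since $S_i\in A_i(M_i)$ always holds, a unanimous label equals $W(S)$. The algorithm never errs.

#### 2) Performance analysis

**Theorem 1 (Square law for information).** *Let $W$ be a benchmark with countably many values and $\mathbb E\,\iota(W)^2<\infty$. Algorithm 1 stops almost surely, and*
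$$L\le H(W)+\tfrac12\,\mathbb E\,\iota(W)^2 .$$
*In particular, $L\le k+k^2/2$ if $\iota(W)\le k$.*

*Proof.* See Appendix B.

Each round costs exactly the remaining entropy of $W$. While the true label is still unlikely, each round removes about one nat of its surprise. As in [8], progress comes from the conflict between distinct boxes. Here the conflicts at all nodes add up within a round, which is why $n$ does not appear.

### B. Number of exposed nodes

#### 1) Proposed approach

For continuous benchmarks we rehearse publicly, and only nodes that object disclose their data.

> **Algorithm 2: Consensus by public rehearsal**
>
> Set $\nu_i=\mu_i$ for all $i$, and repeat:
> 1. Draw $S'\sim\prod_i\nu_i$ with public coins, and put $W'=W(S')$.
> 2. Every node with $S_i\notin A_i(W')$ broadcasts $S_i$, and its $\nu_i$ becomes the point mass at $S_i$.
> 3. If no node objected, output $W'$ and stop. Otherwise replace every other $\nu_i$ by $\nu_i(\cdot\mid A_i(W'))$.

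The output is again always correct. Each round needs one centralized evaluation of $W$.

#### 2) Performance analysis

**Theorem 2 (Square law for exposure).** *Let $W$ be any benchmark with a marking $K$, and let $N=|K(W)|$. The number $\rho$ of rounds and the number $X$ of exposed nodes in Algorithm 2 satisfy*
$$\rho\le n+1,\qquad \mathbb E\rho\le2\,\mathbb EN+1,\qquad \mathbb EX\le2\,\mathbb E[N\rho],\qquad L_{\rm cap}\le2\,\mathbb EX .$$
*In particular, $\mathbb EX\le2d(2d+1)$ if $N\le d$ almost surely.*

*Proof.* See Appendix C.

The proof combines the classical conflict argument for certificates [8], [10] with a form of the sampling lemma [14], [18] for nonidentical priors.

### C. Optimality analysis

One might expect the ideal-world bound to be attainable within a constant factor. This is false in both metrics.

**Theorem 3 (A polynomial loss is necessary).** *For every $h\ge1$ there is an aggregate of independent, uniform, finite-valued data with the following properties.*

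1. *It has a benchmark that discloses the data of $d=(3^{h+1}-1)/2$ nodes and nothing else. This benchmark has constant surprise $\iota=k=O(h3^h)$.*
2. *Every exact protocol has $L\ge L_{\rm cap}\ge\frac12(13/4)^h$.*

*For large $h$, the last quantity exceeds both $k^{1.07}$ and $d^{1.07}$.*

*Proof.* See Appendix D.

The construction iterates a partition of the four-dimensional cube, following [11], [12]. A leakage bound must also exclude protocols that spread weak, noisy hints over many nodes. We exclude them by storing each intermediate value at a hidden address, a device related to the cheat sheets of [19].

## V. Order-based aggregation

### A. Proposed approach

By Proposition 1 and Theorem 2, an order-based aggregate of dimension at most $d$ can be computed while exposing at most $2d(2d+1)$ nodes on average. This holds however large the network is. Some exposed nodes may be inactive, however, and for continuous data this makes $\Delta$ infinite.

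We therefore identify the active nodes from quantized data before anyone discloses an exact value. The quantizer comes from the semialgebraic regularity lemma. It is due to Fox, Pach and Suk [20] for finite point sets. Chernikov and Starchenko [21] extended it to a class of measures that includes the Borel probability measures on $\mathbb R^p$.

**Lemma 2 ([20], [21]).** *For every semialgebraic set $Z\subseteq(\mathbb R^p)^r$ there is a constant $c$ with the following property. For every Borel probability measure $\mu$ on $\mathbb R^p$ and every $0<\epsilon\le\frac12$, there is a partition of $\mathbb R^p$ into at most $\epsilon^{-c}$ semialgebraic cells such that the products of $r$ cells meeting both $Z$ and its complement have total $\mu^r$-measure at most $\epsilon$.*

Let $q=(q_1,\dots,q_n)$ be a vector of nonempty cells. A set $B$ with $|B|\le d$ *certifies* $q$ if $\beta$ is identically $B$ on $\prod_{i\in B}q_i$ and on $\prod_{i\in B\cup\{j\}}q_i$ for every $j\notin B$. By (1), $\beta$ is then identically $B$ on $\prod_iq_i$, so $B$ is unique. Define
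$$W^{Q}(q)=\begin{cases}(B,q_B),&\text{if $B$ certifies $q$},\\ (\bot,q),&\text{if no set certifies $q$}.\end{cases}$$

> **Algorithm 3: Order-based aggregation with finite excess**
>
> 1. Choose a partition into $n^{O(1)}$ cells such that, under the current posterior, the cells of the data are uncertified with probability at most $n^{-3}$.
> 2. Run Algorithm 2 on the cells, with benchmark $W^Q$.
> 3. If the result is $(B,q_B)$, the nodes of $B$ broadcast their exact data and the protocol stops. Otherwise return to step 1.

### B. Performance analysis

**Theorem 4 (Logarithmic excess).** *For every semialgebraic order-based aggregator $\beta$ and every $d\ge1$ there is a constant $C=C(\beta,d)$ with the following property. For all $n\ge2$ and all independent priors under which $\beta$ has dimension at most $d$, Algorithm 3 is well defined, stops almost surely, is exact, and satisfies*
$$\Delta\le C\ln n .$$

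*Proof.* See Appendix E.

The constant does not depend on the priors. In particular, no margin or condition number enters the bound.

### C. Optimality analysis

**Theorem 5 (Matching lower bound).** *Let $d\ge2$, and let the vectors $(a_i,b_i)$ in (2) be independent standard Gaussians. There is $c_d>0$ such that, for all large $n$, every protocol that computes the minimizer exactly satisfies*
$$\Delta\ge c_d\ln n$$
*relative to the benchmark of Proposition 1. Hence the least excess leakage of this linear program is $\Theta(\log n)$.*

*Proof.* See Appendix F.

**Remark 1.** For $d=1$, the first node reached by a descending threshold is certain to be active. For $d\ge2$, we construct a family of rare constraints, each of which can be made inactive by others in the family. Any protocol must then risk singling out a node that turns out not to matter. Singling out one node among $n$ costs about $\ln n$ nats.

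## VI. Conclusion

Ideal-world benchmarks control the achievable privacy of every aggregate up to a square, and a polynomial loss cannot be avoided. For Gaussian linear programs in any fixed dimension $d\ge2$, the least excess leakage has order $\log n$. The same upper bound holds for all semialgebraic order-based aggregators of bounded dimension.

We have not determined the best exponent in the square law, which lies between $1.07$ and $2$. Nor have we determined how the constants in Theorems 4 and 5 depend on $d$. The privacy guarantees require independent data with known priors, and we make no claim of computational efficiency.

## Appendix A: Proofs of Lemma 1 and Proposition 1

*Lemma 1.* The claim holds at $t=0$. Given $T_t$, the next sender $j$ is fixed, and its message is a function of $(S_j,R_j)$. Conditioning a product measure on a function of one factor changes that factor only. This proves the claim for finite $t$, and martingale convergence gives it for $t=\infty$. ∎

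*Proposition 1.* By (1), the level set of $w=(B,s_B)$ is a box. Its sides are $\{s_i\}$ for $i\in B$, and $\{s_j:\beta(s_{B\cup\{j\}})=B\}$ for $j\notin B$.

Suppose that the sides of $w=(B,s_B)$ and $w'=(B',s'_{B'})$ intersect in every coordinate of $J=B\cup B'$. Choose $z_J$ in these intersections. Then (1) gives both $\beta(z_J)=B$ and $\beta(z_J)=B'$. Hence $B=B'$ and $s_B=z_B=s'_B$, which proves (4).

Finally, condition on the transcript of an exact protocol, and let $z$ be one of the output values. Some node holds $z$, so Lemma 1 gives $\prod_i(1-\nu_i^\infty(\{z\}))=0$. Thus some node holds $z$ with posterior probability one. Since the data are distinct, the transcript identifies the holder of each active value. ∎

## Appendix B: Proof of Theorem 1

Let the algorithm run forever, ignoring its stopping rule. This can only increase the leakage. Let $\mathcal F_t$ denote the first $t$ rounds. In each round,
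$$\mathbb P(M_i=m\mid S_i=s)=\mathbf 1\{s\in A_i(m)\}\prod_{j\ne i}\nu_j(A_j(m)).\tag{5}$$
Step 3 is therefore Bayes' rule, and $\prod_i\nu_i$ is always the posterior of $S$. Let $Y_t$ be the value of $-\ln\mathbb P(W=w\mid\mathcal F_t)$ at the true label $w=W$.

*Cost of a round.* Condition on $\mathcal F_t$. The pairs $(S_i,M_i)$ are independent, and the $i$th pair has the law of $(S_i,W)$. Applying (3) to the product posterior gives
$$I(S;M\mid\mathcal F_t)=\sum_iI(S_i;W\mid\mathcal F_t)=\mathbb EY_t.$$
By the chain rule,
$$L\le\sum_{t\ge0}\mathbb EY_t.\tag{6}$$

*Progress in a round.* Still conditioning on $\mathcal F_t$, fix a label $w$ with probability $e^{-y}>0$. Put $u=1-e^{-y}$ and
$$q_i=\mathbb P\big(A_i(W)\cap A_i(w)=\emptyset\big).$$
Every other box is disjoint from that of $w$ in some coordinate, so $\sum_iq_i\ge u$.

Call a message vector $m$ *possible* if $\mathbb P(M=m\mid W=w)>0$. This requires $A_i(m_i)\cap A_i(w)\ne\emptyset$ for every $i$. Without conditioning on $W$, the messages are independent and each has the law of $W$. Consequently,
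$$\mathbb P(M\text{ is possible})\le\prod_i(1-q_i)\le e^{-u}.$$
Bayes' rule now gives
$$\mathbb E\big[e^{Y_{t+1}}\mid W=w\big]=e^y\sum_{m\text{ possible}}\mathbb P(M=m)\le e^{y-u}.\tag{7}$$

*Summation.* Let $G(y)=y+y^2/2$. The function $r\mapsto G(\ln r)$ is increasing and concave on $[1,\infty)$, its second derivative being $-(\ln r)/r^2$. By (7) and Jensen's inequality,
$$\mathbb E[G(Y_{t+1})\mid W=w]\le G(y-u).$$
Moreover,
$$y(1-u)=-(1-u)\ln(1-u)=u-\sum_{j\ge2}\frac{u^j}{j(j-1)}\le u-\frac{u^2}2 .$$
It follows that $G(y)-G(y-u)=u+yu-u^2/2\ge y$. Averaging yields
$$\mathbb EY_t\le\mathbb EG(Y_t)-\mathbb EG(Y_{t+1}).$$
The sum in (6) is thus at most $\mathbb EG(Y_0)=\mathbb E\iota(W)+\frac12\mathbb E\iota(W)^2$.

*Termination.* By (5), each node announces the true label with conditional probability at least $e^{-Y_t}$. Round $t+1$ is therefore unanimous with probability at least $1-n\,\mathbb EY_t$. This tends to one, because $\sum_t\mathbb EY_t<\infty$. ∎

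## Appendix C: Proof of Theorem 2

The updates are Bayes' rule. Given the past at the start of a round, $S$ and $S'$ are therefore independent with the same product law. An exposed node has $S_i'=S_i$ and never objects again. Each round except the last exposes a new node, so $\rho\le n+1$. The last round is the first one with $W(S')=W(S)$.

*Number of rounds.* If $W(S)\ne W(S')$, then by (4) the two boxes are disjoint in a coordinate marked in at least one of them. The pair $(S,S')$ is exchangeable. So, with conditional probability at least $\frac12\mathbb P(W(S)\ne W(S'))$, there is such a coordinate in $K(W(S))$. That node objects and is newly exposed. This can happen in at most $N$ rounds. Summing over rounds gives $\frac12\mathbb E(\rho-1)\le\mathbb EN$.

*Number of exposed nodes.* Node $i$ objects exactly when $W(S_i,S'_{-i})\ne W(S')$. These two boxes intersect in every coordinate other than $i$. By (4), node $i$ is marked in one of them. Both input vectors have the posterior law, so
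$$\mathbb P(i\text{ objects}\mid\text{past})\le2\,\mathbb P(i\in K(W)\mid\text{past}).$$
Summing over nodes and rounds gives
$$\mathbb EX\le2\sum_{t\ge1}\mathbb E[N\mathbf 1\{\rho\ge t\}]=2\,\mathbb E[N\rho].$$

*Silent nodes.* Let $q_{i,t}$ be the probability that node $i$ objects in round $t$, given the past and $S'$. Set it to zero after termination. A node that never objects has $D_i=-\sum_t\ln(1-q_{i,t})$. Since $-(1-q)\ln(1-q)\le q$,
$$\mathbb E[D_i\mathbf 1\{i\text{ never objects}\}]\le\sum_t\mathbb Eq_{i,t}=\mathbb P(i\text{ is exposed}).$$
The silent nodes therefore contribute at most $\mathbb EX$ to $L_{\rm cap}$, and so do the exposed nodes. ∎

## Appendix D: Proof of Theorem 3

*Construction.* Put $\epsilon=4^{-h}/100$ and $M=4^h/\epsilon^3$. Each node holds a uniform pair $(b,y)\in\{0,1\}\times\mathbb Z_M$.

Take the complete 4-ary tree of depth $h$. Each leaf owns one node. Each internal vertex owns an array of $M$ nodes indexed by $\mathbb Z_M$. Every vertex $v$ has a *selected* node $u(v)$, which for a leaf is its only node.

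The eight patterns

`001*`, `0*01`, `01*0`, `101*`, `1*01`, `11*0`, `*000`, `*111`

partition $\{0,1\}^4$. At an internal vertex $v$, the bits of the four selected nodes of its children match exactly one pattern. Call the child at the star *idle*. The address of $u(v)$ is the sum of the $y$-values selected at the three other children. The aggregate is the bit selected at the root.

Whether a child is idle depends only on the three other bits. Exactly two of their eight values make it idle.

Call the root *used*, and call every non-idle child of a used vertex used. Let $W$ list the selected nodes of the used vertices, together with their data. By induction from the leaves, changing any other data preserves the pattern and the address at every used vertex. Thus $W$ is a benchmark. It fixes $d=\sum_{j=0}^h3^j$ nodes, and $\iota=d\ln(2M)=O(h3^h)$.

*Touched nodes.* Fix an exact protocol. We may assume that $L_{\rm cap}\le4^h$. Call node $i$ *touched* if $\mathrm{TV}(\nu_i^t,\mu_i)>\epsilon$ for some $t$, and let $U$ be the number of touched nodes. The squared distance is a bounded submartingale. The inequalities of Doob and Pinsker give
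$$\mathbb EU\le L_{\rm cap}/\epsilon^2\le\epsilon M .$$

Put $p_v=\mathbb P(u(v)\text{ is touched})$. Given $T$ and all arrays below the root, the bit selected at the root is constant, by exactness. Lemma 1 then shows that the posterior of that node is at distance at least $\frac12$ from uniform. Hence $p_{\rm root}=1$.

*A touched vertex needs its non-idle children.* Let $c$ be a child of $v$. Condition on $T$ and on all data outside the array of $c$. This fixes the node $u(c)$, the set of touched nodes, and whether $c$ is idle. By Lemma 1, the data of $u(c)$ have law $\nu^\infty_{u(c)}$.

Suppose that $c$ is not idle. If the data $(b,y)$ of $u(c)$ were uniform, the address of $u(v)$ would be uniform, since it equals $y$ plus a function of $b$. The actual conditional probability $q$ that $u(v)$ is touched therefore satisfies
$$q\le\mathrm{TV}(\nu^\infty_{u(c)},\mu_{u(c)})+\frac UM,\qquad q\le\min\{1,D_{u(c)}\}+\frac{2U}M.\tag{8}$$
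The second bound follows from $q\le1$ and the variational inequality
$$\nu(E)\le\mathrm{KL}(\nu\|\mu)+\ln\big(1+(e-1)\mu(E)\big).$$
The first bound in (8) gives
$$\mathbb P\big(u(v)\text{ touched},\ c\text{ not idle},\ u(c)\text{ untouched}\big)\le2\epsilon.\tag{9}$$
So the expected number of non-idle children whose selected node is touched is at least $3p_v-8\epsilon$. Also, the selected node of some child is touched with probability at least $p_v-8\epsilon$.

*The first touched child may be idle.* Condition on all arrays strictly below the children of $v$. This fixes their four selected nodes. By Lemma 1, it does not affect the posteriors of those nodes given $T_t$.

Consider the first time at which one of the four is touched. A message changes only one posterior, so the other three are still independent and within $\epsilon$ of uniform. The first touched child is therefore idle with conditional probability at least $\frac14-3\epsilon$. Adding this contribution to that of the non-idle children gives
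$$\sum_{c}p_c\ge(3p_v-8\epsilon)+\tfrac14(p_v-8\epsilon)-3\epsilon=\tfrac{13}4p_v-13\epsilon .$$

*Iteration.* Let $P_j$ be the sum of $p_v$ over the vertices of depth $j$. Then $P_0=1$ and $P_{j+1}\ge\frac{13}4P_j-13\epsilon4^j$. Hence
$$P_{h-1}\ge\Big(\frac{13}4\Big)^{h-1}\Big(1-13\epsilon\sum_{j=0}^{h-2}4^j\Big)\ge0.98\Big(\frac{13}4\Big)^{h-1}.$$
For a vertex $v$ of depth $h-1$, the second bound in (8) gives
$$3p_v\le\sum_c\big(\mathbb E\min\{1,D_{u(c)}\}+2\epsilon\big).$$
Summing over these vertices, we obtain
$$L_{\rm cap}\ge3P_{h-1}-2\epsilon4^h\ge\tfrac12(13/4)^h.$$
The last assertion of the theorem follows from $\log_3(13/4)>1.072$. ∎

## Appendix E: Proof of Theorem 4

Consider one stage of Algorithm 3. Let $\prod_i\mu_i$ now denote the posterior at its start. Under this law, $|\beta(S)|\le d$ still holds almost surely.

*The quantizer exists.* Put $\bar\mu=\frac1n\sum_i\mu_i$. Apply Lemma 2 to $\bar\mu$ and to each of the finitely many level sets of $\beta$ on tuples of length at most $d+1$. Take the common refinement of the resulting partitions.

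For any $\epsilon\le\frac12$, this gives $m\le\epsilon^{-c}$ cells, where $c=c(\beta,d)$, with the following property. For each $r\le d+1$, the products of $r$ cells on which $\beta$ is not constant have $\bar\mu^r$-measure at most $\epsilon$.

Let $Q_i$ be the cell containing $S_i$. Since $n^r\bar\mu^r$ is the sum of all products $\mu_{i_1}\otimes\dots\otimes\mu_{i_r}$, a union bound gives
$$\mathbb P\Big(\beta\text{ is not constant on }\prod_{j\in J}Q_j\text{ for some }|J|\le d+1\Big)\le(d+1)n^{d+1}\epsilon .$$
Outside this event, $\beta(S)$ certifies $Q$, by (1). Take $\epsilon=n^{-d-4}/(d+1)$. The failure probability is then at most $n^{-3}$, and $\ln m=O_{\beta,d}(\ln n)$.

*The quantized benchmark has a small marking.* Given $(B,q_B)$, certification imposes a separate condition on each remaining cell. So the level sets of $W^Q$ are boxes. Mark $B$ in the label $(B,q_B)$, and mark all nodes in the label $(\bot,q)$.

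Property (4) is immediate if either label contains $\bot$. Suppose that two certified labels have intersecting sides on all of $J=B\cup B'$. Choose cells in these intersections, and points $z_J$ in those cells. Then (1) gives $B=\beta(z_J)=B'$, and the two labels coincide. This proves (4).

Thus $N\le d$ except with probability $n^{-3}$, and $N\le n$ always. Theorem 2 yields
$$\mathbb E\rho\le2d+2,\qquad\mathbb EX\le2d\,\mathbb E\rho+2n(n+1)n^{-3}=O(d^2).$$

*Leakage of a stage.* Given the past, the public sample is independent of $S$. Only the replies carry information. Encode the replies of a round as a list of (node, cell) pairs followed by an end mark. This is a prefix code over $nm+1$ symbols. The stage therefore reveals at most
$$\mathbb E(X+\rho)\ln(nm+1)\le C_0\ln n$$
nats, where $C_0$ depends only on $\beta$ and $d$.

*All stages.* Each stage is followed by another with conditional probability at most $n^{-3}\le\frac18$. So the algorithm stops almost surely. The transcript $T^-$ before the final broadcast satisfies $I(S;T^-)\le\frac87C_0\ln n$.

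At termination $B=\beta(S)$. The output is therefore exact, and the final broadcast is a function of $W$. Since $W$ is a function of $S$,
$$\Delta=I(S;T^-\mid W)\le I(S;T^-)\le\tfrac87C_0\ln n.\qquad∎$$

## Appendix F: Proof of Theorem 5

Constants in this proof are positive and depend only on $d$, and $n$ is large. We follow the posterior martingales of the protocol, in the spirit of [22]. The last step is related to the logarithmic information bound for multiparty AND in [23].

*Step 1: Rescaling.* Let $\varphi$ denote the standard Gaussian density in the appropriate dimension. Choose $u>0$ with $n\varphi(u)=u$, so that $u\to\infty$. Substitute $x=\xi/u$ and $b=u+\theta/u$. The program becomes the minimization of $\max_i(a_i^\top\xi+\theta_i)$ over $[-u,u]^{d-1}$. The density of $(a,\theta)$ is
$$n^{-1}\varphi(a)\exp\big(-\theta-\theta^2/(2u^2)\big).\tag{10}$$

Let $\Omega_*=\{(a,\theta):\theta+2\|a\|<-1\}$. Affine functions with coefficients in $\Omega_*$ stay below $-1$ on the ball $\|\xi\|\le2$. By (10), the complement of $\Omega_*$ has probability at most $C/n$.

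*Step 2: A family in which every constraint can be inactive.* Let $v_1,\dots,v_d\in\mathbb R^{d-1}$ be the unit vertices of a regular simplex centered at the origin. For $1\le k,j\le d$, define
$$\ell_{0j}(\xi)=1+2v_j^\top\xi,\qquad\ell_{kj}(\xi)=\tfrac12v_j^\top(\xi+v_k).$$
These functions have two properties.

- The function $\max_j\ell_{0j}$ has its unique minimum, of value $1$, at $\xi=0$. There, every $\ell_{kj}$ with $k\ge1$ is at most $\frac12$.
- For $k\ge1$, the function $\max_j\ell_{kj}$ has its unique minimum, of value $0$, at $\xi=-v_k$. There, $\ell_{0k}=-1$.

For each of the $d(d+1)$ indices $g=(k,j)$, including $k=0$, let $\Omega_g$ be a small fixed ball around the coefficients of $\ell_g$. For each $k$, the origin is interior to the convex hull of the $d$ slopes. The minimizer and the minimum therefore vary continuously with the coefficients. We choose the balls so small that the following hold for all coefficients in them:

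- the strict slackness in the two properties above persists;
- the minimizers for different $k$ lie in disjoint subsets of $\{\|\xi\|\le2\}$;
- all minima exceed $-1$, and the balls are disjoint from $\Omega_*$.

Divide the nodes into $d(d+1)$ groups of nearly equal size, indexed by $g$. Let $F$ be the event that every node of each group $g$ lies in $\Omega_g\cup\Omega_*$. Then $\mathbb P(F)\ge(1-C/n)^n\ge c$. Since $F$ is determined by $S$,
$$\Delta\ge\mathbb P(F)\,\Delta',$$
where $\Delta'$ is the excess leakage of the same protocol under the law conditioned on $F$. That law is a product measure under which the protocol is still exact. We work under it from now on.

Call a node of group $g$ *rare* if it lies in $\Omega_g$. By (10), node $i$ is rare with probability $p_i\in[c/n,C/n]$.

For $0\le k\le d$, let $\Pi_k$ be the event that each of the groups $(k,1),\dots,(k,d)$ has exactly one rare node and all other groups have none. Define an event $E_g$ by dropping the requirement on group $g$ from

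- $\Pi_k$, if $g=(0,k)$;
- $\Pi_0$, if $g=(k,j)$ with $k\ge1$.

The event $E_g$ depends only on the data $S_{-g}$ outside group $g$. On $E_g$, all nodes of group $g$ are inactive, whatever their data. So on $E_g$, the benchmark $W$ is a function of $S_{-g}$.

*Step 3: Information about an inactive group is excess.* Put
$$m_i^t=\mathbb P(i\text{ is rare}\mid T_t),\qquad\pi_g^t=\mathbb P(E_g\mid T_t),\qquad\psi_g^t=\sum_{i\in g}\mathrm{kl}(m_i^t\|p_i),$$
where $\mathrm{kl}$ is binary relative entropy. The chain rule, Lemma 1 and data processing give
$$\Delta'\ge I(S_g;T\mid W,S_{-g})\ge\mathbb E[\mathbf 1_{E_g}\psi_g^\infty]=\mathbb E[\pi_g^\infty\psi_g^\infty].\tag{11}$$

The process $\psi_g^t$ is a bounded submartingale that starts at zero. Let
$$\delta_g^t=\mathbb E[\psi_g^{t+1}-\psi_g^t\mid T_t]\ge0.$$
A message from group $g$ leaves $\pi_g$ unchanged. Any other message leaves $\psi_g$ unchanged, and $\pi_g$ is a martingale. In both cases, the conditional expected increment of $\pi_g^t\psi_g^t$ is $\pi_g^t\delta_g^t$. Hence (11) becomes
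$$\Delta'\ge\sum_{t\ge0}\mathbb E[\pi_g^t\delta_g^t].\tag{12}$$

*Step 4: Stopping at the first substantial change.* Let $\Lambda_g^t=\sum_{i\in g}m_i^t$ and $\kappa_g=\Lambda_g^0\in[c,C]$. Let $\tau$ be the first time at which some $m_i^t$ exceeds $\frac12$ or some $\Lambda_g^t$ leaves $[\kappa_g/2,2\kappa_g]$.

For $t<\tau$, group $g$ has no rare node with posterior probability
$$\prod_{i\in g}(1-m_i^t)\ge4^{-\Lambda_g^t}\ge16^{-\kappa_g}.$$
It has exactly one with posterior probability at least $\frac12\kappa_g16^{-\kappa_g}$. By independence, all the events $E_g$ and $\Pi_k$ have posterior probability at least a constant $\gamma>0$ before time $\tau$.

On $\{\tau=\infty\}$, both $\Pi_0$ and $\Pi_1$ retain positive probability given $T$. They have different minimizers, so exactness forces $\tau<\infty$ almost surely. From (12), for every $g$,
$$\Delta'\ge\gamma\sum_{t\ge0}\mathbb E[\mathbf 1\{t<\tau\}\delta_g^t]=\gamma\,\mathbb E\psi_g^\tau.\tag{13}$$

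*Step 5: A substantial change costs $\log n$.* Write $m_i=m_i^\tau$ and $V=\sum_i\mathbb Em_i^2$. By the definition of $\tau$,
$$\sum_im_i^2+\sum_g(\Lambda_g^\tau-\kappa_g)^2\ge c\quad\text{almost surely}.$$
For $i\ne j$, Lemma 1 gives
$$\mathbb E[m_im_j]=\mathbb P(i\text{ and }j\text{ are rare})=p_ip_j.$$
The variables $m_i$ are thus uncorrelated, and $\sum_g\mathbb E(\Lambda_g^\tau-\kappa_g)^2\le V$. Therefore $V\ge c/2$.

For $p\le C/n$ and large $n$, every $m\in[0,1]$ satisfies
$$\mathrm{kl}(m\|p)\ge\tfrac14\big(m^2-mn^{-1/2}\big)\ln n .$$
Indeed, the right side is nonpositive for $m\le n^{-1/2}$. For larger $m$, we have $\mathrm{kl}(m\|p)\ge m\ln(m/p)-m\ge\frac14m\ln n$.

Since $\sum_i\mathbb Em_i=\sum_ip_i\le C$, it follows that
$$\sum_g\mathbb E\psi_g^\tau\ge\tfrac14\big(V-Cn^{-1/2}\big)\ln n\ge c'\ln n .$$
Applying (13) to the largest of these $d(d+1)$ terms, and using $\Delta\ge\mathbb P(F)\Delta'$, proves the lower bound. Theorem 4 supplies the matching upper bound. ∎
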